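# The Computational Price of Rare Updates in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits in which the learner reads its feedback in only $B$ batches. With unlimited computation, $O(\log\log T)$ batches suffice for near-minimax regret. With frequent updates, a polynomial-time offline solver suffices. We prove that these two savings cannot be combined, even for shortest paths in directed graphs. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, every polynomial-time learner with $d^{1-\varepsilon}$ batches has linear regret on some networks with $d$ edges.

Assuming that SAT needs circuits of size $2^{n^{\Omega(1)}}$, we determine the polynomial-time minimax regret up to logarithmic factors. For paths of at most $m$ edges, it is $\sqrt{mdT}+mT/B$ until $B$ is about $m$, where it drops to $\sqrt{mdT}$. If edges can be probed individually, the second term becomes $m\sqrt{dT/B}$. With signed measurement noise, a $T^{2/3}$ term remains even after unlimited preprocessing of the network. One algorithm attains all these rates.

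## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly selects a feasible set of at most $m$ out of $d$ base arms and observes the outcome of each selected arm. The standard example is routing, where the arms are links and the actions are loop-free paths [1]. The minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{mdT})$, and it is attained by solving one offline problem per round [2, 3].

Kim, Vojnović and Oh [4] proposed two ways to update much less often. Their adaptive method has regret $\tilde O(\sqrt{mdT})$ with $O(d\log\log T)$ updates. Their scheduled method needs only $O(\log\log T)$ updates and has regret $\tilde O(m\sqrt{dT})$.

The two methods ask different questions of their oracle. The adaptive method asks for the best action, which in routing is found by Dijkstra's algorithm. The scheduled method asks for the best action *containing a given arm*, which in directed graphs is NP-hard [5]. Since the purpose of rare updates is to save computation, this leaves a basic question: **if the offline problem is easy, can it be learned in polynomial time with few updates?**

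We show that it cannot in general, and we quantify the loss. The rates are collected in Table 1.

- **Few batches make routing computationally hard.** Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, polynomial-time learners need $d^{1-o(1)}$ batches for sublinear regret, whereas unrestricted learners need $O(\log\log T)$ for near-minimax regret. The learner knows the whole graph and is not confined to an oracle model. For non-uniform learners the assumption is also necessary.

- **Matching upper bounds.** One algorithm, `PCB`, matches our lower bounds for two types of noise and three forms of outside help. With $O(m\log^2T)$ batches it has near-minimax regret and needs no help.

- **A dichotomy.** For every minimization problem closed under three basic compositions, efficient learning with few batches is equivalent to efficiently finding an action through a given arm. Thus a feasibility version of the special query in [4] is unavoidable.

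**Table 1.** Minimax regret for directed routing, up to logarithmic factors. In the last three rows, $2\lceil\log_2\log_2T\rceil+2\le B\le m/\operatorname{polylog}T$ and the second term is capped at $mT/B$. Their lower bounds assume that SAT needs circuits of size $2^{n^{\Omega(1)}}$.

| Time | Batches | Help | Nonnegative losses | Signed noise |
|---|---|---|---|---|
| Unlimited | $O(\log\log T)$ | None | $\sqrt{mdT}$ | $\sqrt{mdT}$ |
| Polynomial | $O(m\log^2T)$ | None | $\sqrt{mdT}$ | $\sqrt{mdT}$ |
| Polynomial | $B$ | None | $\sqrt{mdT}+mT/B$ | $\sqrt{mdT}+mT/B$ |
| Polynomial | $B$ | Probes | $\sqrt{mdT}+m\sqrt{dT/B}$ | $\sqrt{mdT}+md^{1/3}(T/B)^{2/3}$ |
| Polynomial | $B$ | Preprocessing | $\sqrt{mdT}$ | $\sqrt{mdT}+d^{1/3}(mT/B)^{2/3}$ |

**Related Work.** The known lower bounds for batched multi-armed bandits are statistical and are of order $\log\log T$ [6, 7]. For linear bandits, few oracle calls [8] and few batches [9] are attainable when arbitrary linear functions can be optimized. Query counts for matroid semi-bandits are studied in [10]. Kosoy and Pathak [11] separate efficient planning from efficient learning in robust bandits. In our setting, both planning and sequential learning are easy, and only batching is hard. We know of no earlier separation of this kind for a standard bandit problem.

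Several ingredients have precedents. Data that reveal the solution of a hard problem underlie the computational sample complexity of Decatur, Goldreich and Ron [12]. Björklund, Husfeldt and Khanna [13] composed two-path instances to prove hardness of longest directed paths. Turning a student who sees earlier solutions into a small circuit is an argument of Krajíček, Pudlák and Takeuti [14]. Our algorithm updates counts within a batch, as in [15], and uses a bonus to cancel the comparator's estimation error, as in Exp3.P [16].

## 2 Problem Formulation

An instance describes a family $\mathcal A$ of nonempty subsets of at most $d$ arms, each subset of size at most $m$. We assume $m\le d\le T$ and $T\ge16$. The loss vectors $y_1,y_2,\dots$ are i.i.d. with unknown mean $\mu\in[0,1]^d$, and their coordinates may be dependent. In round $t$, the learner plays $a_t\in\mathcal A$, which produces the feedback $(y_{t,i})_{i\in a_t}$.

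We consider two noise types, indexed by $q$. With *nonnegative losses* ($q=1$), we have $y_t\in[0,1]^d$. With *signed noise* ($q=2$), we have $y_t\in[-1,1]^d$, as when nonnegative delays are measured with error.

**Regret.** Write $x(a)=\sum_{i\in a}x_i$, and let $a^*$ minimize $\mu(a)$. Since $\mu\ge0$, we may take $a^*$ to be *minimal*, meaning that it contains no other action. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\mu(a_t)-\mu(a^*)\big).$$

**Combinatorial Optimization.** A *solver* minimizes $c(a)$ over $\mathcal A$ for any $c\ge0$. A *signed solver* does so for any $c\in\mathbb R^d$. In *routing*, the arms are the edges of a directed multigraph and the actions are its simple source-to-sink paths. Routing has a polynomial-time solver, but its signed version is NP-hard.

**Batches and Running Time.** A learner with $B$ batches divides the horizon into at most $B$ intervals. At the start of each interval, it fixes the length and all the actions of that interval, using earlier feedback. Learners may be randomized and non-uniform: the program may depend on the size parameters, and its length counts as running time. Polynomial time means polynomial in $T$ and the size of the instance.

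The algorithms of [4] use feedback only when they query the oracle, so their number of batches is at most their adaptivity complexity plus one. Our lower bounds therefore apply to the adaptivity of such algorithms. Our upper bounds concern batches only, since planning one batch may take several consecutive solver calls.

**Outside Help.** We consider three models, each with a parameter $\kappa$.

- *No help* ($\kappa=\infty$).
- *Probes* ($\kappa=md$). Instead of playing an action, the learner may spend a round observing one arm of its choice, at loss $m$. This models the usual assumption that an action containing each arm is at hand.
- *Preprocessing* ($\kappa=d$). Before round 1, the learner receives a string that is an arbitrary function of the instance and the size parameters. Only its length counts as running time.

**Additional Notation.** Let $x_+=\max\{x,0\}$, $\ell=1+\lfloor\log_2T\rfloor$ and $M=\lceil\log_2\log_2T\rceil$. The additional terms in Table 1 all come from the formula
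$$\Psi=X\cdot\min\{1,\kappa/X\}^{1/(q+1)},\qquad X=mT/B.$$

## 3 A Batched Algorithm and Regret Analysis

Let $n_{t,i}$ be the number of rounds before $t$ in which arm $i$ is played or probed. Let $\bar n_{t,i}$ be the largest power of two not exceeding $n_{t,i}+1$. These counts can be updated during a batch without seeing feedback.

Put $\Lambda=\sqrt{mT/d}$ and $\iota=\ln(2dT^2)$. For an arm with $n\ge1$ observations and empirical mean $\hat\mu_i$, let $z=\sqrt{2\iota/n}$ and
$$U_i=\big(\sqrt{\hat\mu_i}+z\big)^2\quad(q=1),\qquad U_i=\hat\mu_i+z\quad(q=2).$$
For an unobserved arm, let $U_i=1$.

> **Algorithm 1: Pessimism with a Count Bonus (`PCB`)**
>
> **Input:** a warm-up sequence of $N\ge0$ rounds, and batch lengths $T_1,T_2,\dots$, cut off at round $T$.
>
> Play the warm-up as one batch. Set $u_{0,i}=1$ for all $i$.
>
> **For** $b=1,2,\dots$:
> 1. Read the feedback so far, and set $u_{b,i}=\min\{u_{b-1,i},U_i\}$ for all $i$.
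> 2. In each of the next $T_b$ rounds $t$, set $c_{t,i}=(u_{b,i}-\Lambda/\bar n_{t,i})_+$ and play $a_t\in\arg\min_{a\in\mathcal A}c_t(a)$. Call the solver only when $c_t$ changes.

Rounding the costs to multiples of $1/T$ adds only $O(m)$ to the bounds below, so we ignore numerical precision.

The estimates $u_b$ are pessimistic, so the algorithm may overestimate the loss of $a^*$. However, if an arm of $a^*$ is poorly estimated in batch $b+1$, then it had a large bonus throughout batch $b$. The two effects cancel in the regret sum. The cancellation can fail only when the cost is clipped at zero, and this is the source of the term $\Psi$.

### 3.1 Few Batches

For $2M+2\le B\le T$, we use the schedule
$$H=\lceil 2T/B\rceil,\qquad T_1=1,\qquad T_{b+1}=\min\big\{H,\lfloor2\sqrt{HT_b}\rfloor\big\}.\tag{1}$$
We first record the benchmark in which clipping is unnecessary.

**Theorem 1.** *With a signed solver, Algorithm 1 without clipping or warm-up has regret $O(\sqrt{mdT}\log T)$ using at most $2M+2$ batches. For maximizing linear rewards in $[0,1]^d$, the same bound holds for the $\alpha$-regret $\mathbb E\sum_t(\alpha\max_a\mu(a)-\mu(a_t))$, given any $\alpha$-approximate maximizer for nonnegative weights.*

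**Theorem 2.** *Let $2M+2\le B\le T$. In each help model and for each noise type, Algorithm 1 with schedule (1) and a suitable warm-up uses at most $B$ batches and $B+d\ell$ solver calls, and*
$$\mathcal R(T)=O\big(\sqrt{mdT}\log T+\Psi\log T\log\log T\big).$$

*Proof.* Both theorems are proved in Appendix A.2. ∎

### 3.2 About $m$ Batches

**Theorem 3.** *Without help and for each noise type, Algorithm 1 with a fixed schedule of at most $2m\ell^2$ batches has regret $O(\sqrt{mdT}\log T)$.*

*Proof.* See Appendix A.3. ∎

**Comparison to Previous Work.** Theorem 1 attains the regret of the adaptive method of [4], up to logarithmic factors, with the batch count of their scheduled method. Theorem 3 needs only an ordinary solver, and its batch count scales with $m$ instead of $d$. The next section shows that the factor $m$ is necessary.

## 4 Computational Lower Bounds for Routing

A *lock of size $s$* is a simple directed graph on $\lfloor\sqrt s\rfloor$ vertices, given by its adjacency matrix. Its source is vertex 1, its sink is vertex 2, and its edge $(3,4)$ is called the *door*. We require that some simple source-to-sink path uses the door. Any such path *opens* the lock. Let $C(s)$ be the size of the smallest circuit that opens every lock of size $s$.

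Fortune, Hopcroft and Wyllie [5] proved that the following problem is NP-complete: given a directed graph and four distinct vertices, decide whether there are vertex-disjoint paths from the first to the second and from the third to the fourth. Two such paths joined by a door are exactly an opening. Hence $C$ is not polynomially bounded unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

The idea of the lower bound is to place each lock behind the door of the previous one, and to write an opening of each lock into the mean losses of its own edges. After reading those losses, the learner can open the lock and reach the next one. It cannot read the next lock's losses until another batch has ended. Probes and preprocessing let it read ahead, but reading ahead incurs regret.

**Theorem 4.** *There is a constant $c_0$ such that the following holds in each help model and for each noise type. Consider a learner with $B$ batches that runs in time $\tau$ on networks with at most $d$ edges. Suppose that*
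$$C(s)>(\tau dT)^{c_0}\qquad\text{and}\qquad16sB\le m\le d.$$
*Then there are a network with at most $d$ edges, whose actions have at most $m$ edges, and a loss distribution with independent coordinates, such that*
$$\mathcal R(T)\ge2^{-21}s^{-3}\,\Psi .$$
*Without help, we also have $\mathcal R(T)\ge T/16$.*

*Proof.* See Appendix A.4. ∎

**Corollary 5.** *The following statements hold for routing.*

1. *Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix a polynomial-time learner, $\varepsilon\in(0,1)$ and $k\ge1$. For infinitely many $d$, and all $m\le d\le T\le d^k$ and $B\le m/d^\varepsilon$, its worst-case regret is $\Omega(\Psi/d^{3\varepsilon})$. Without help, it is also at least $T/16$.*
2. *Suppose SAT needs circuits of size $2^{n^{\Omega(1)}}$ for all large $n$. There is a constant $c$ such that, for $2M+2\le B\le m/\log^cT$, the minimax regret of polynomial-time learners is $\tilde\Theta(\sqrt{mdT}+\Psi)$.*
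3. *If $\mathsf{NP}\subseteq\mathsf{P/poly}$, some polynomial-time learner has regret $O(\sqrt{mdT}\log T)$ with $2M+2$ batches and no help.*

*Proof.* See Appendix A.5. ∎

**Comparison to Previous Work.** With nonnegative losses and probes, the optimal polynomial-time rate for large $T$ is $\sqrt{mdT}+m\sqrt{dT/B}$. Its endpoints, at $B\approx\log\log T$ and $B\approx m$, are the two regret bounds of [4]. For routing, the factor $\sqrt m$ between them is therefore a real cost of rare updates. By Theorem 1, this cost is entirely computational.

## 5 Extension to General Minimization Problems

The lower bound uses three operations on families with disjoint arm sets:

- *parallel composition*, $\mathcal A\cup\mathcal A'$;
- *series composition*, $\{a\cup a':a\in\mathcal A,\ a'\in\mathcal A'\}$;
- *attachment at an arm $i$ of $\mathcal A$*, $\{a\in\mathcal A:i\notin a\}\cup\{a\cup a':i\in a\in\mathcal A,\ a'\in\mathcal A'\}$.

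For networks, the first two are the usual operations. To attach a network at an edge $(v,w)$, redirect that edge to the network's source and identify the network's sink with $w$.

Call a class of instances *composable* if it contains the one-arm instance and is closed under these operations, with the result of any expression computable in polynomial time. We also require polynomial-time membership tests and a polynomial-time solver, and that descriptions have at least one bit per arm.

A *lock* of such a class is an instance together with an arm, its door, that lies in some minimal action. Any action containing the door opens the lock. The size of a lock is the length of its description.

**Theorem 6.** *Consider a composable class, with nonnegative losses and no help.*

1. *If polynomial-size circuits open all its locks, then some polynomial-time learner has regret $\tilde O(m\sqrt{dT})$ with $2M+2$ batches.*
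2. *Otherwise, fix any polynomial-time learner, $\varepsilon\in(0,1)$ and $k\ge1$. For infinitely many $d$, its worst-case regret with $m=d$ and $B\le d^{1-\varepsilon}$ is at least $T/16$ for all $d\le T\le d^k$.*

*Proof.* See Appendix A.5. ∎

Undirected routing falls in the first case, because a path through a given edge can be found by maximum flow. Directed routing falls in the second case unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

## 6 Conclusion

An efficient offline solver does not guarantee efficient learning with few updates. For directed routing, we determined the resulting loss up to logarithmic factors, and showed that it disappears at about $m$ batches. The hard instances use directed cycles, loop-free routes and edges of mean zero. Acyclic networks have a signed solver and so have no such gap. For undirected networks, it remains open whether the rate $m\sqrt{dT}$ of Theorem 6 can be improved to $\sqrt{mdT}$ with $O(\log\log T)$ batches in polynomial time.

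## A Appendix

### A.1 Preliminaries for the Upper Bounds

Let $\beta=256\iota$ and $e_{b,i}=u_{b,i}-\mu_i$. Let $\nu_{b,i}$ be the rounded count of arm $i$ at the start of batch $b$. For the last batch $b$, let $\nu_{b+1,i}$ be the final rounded count.

**Lemma 7.** *With probability at least $1-1/T$, for all batches $b$ and arms $i$,*
$$0\le e_{b,i}\le\sqrt{\beta/\nu_{b,i}},\tag{2}$$
*and, when $q=1$,*
$$e_{b,i}\le\sqrt{\beta\mu_i/\nu_{b,i}}+\beta/\nu_{b,i}.\tag{3}$$

*Proof.* The successive observations of an arm are i.i.d., because the decision to observe it precedes the outcome. Fix an arm and a sample size $1\le n\le T$.

For $q=2$, Hoeffding's inequality gives $|\hat\mu_i-\mu_i|\le z$ with probability at least $1-2e^{-\iota}$. For $q=1$, the Chernoff and Bernstein inequalities give, with the same probability,
$$-z\sqrt{\mu_i}\le\hat\mu_i-\mu_i\le z\sqrt{\mu_i}+z^2/3,$$
and hence $|\sqrt{\hat\mu_i}-\sqrt{\mu_i}|\le z$. A union bound over arms and sample sizes has failure probability at most $1/T$. On the remaining event, every $U_i$ is at least $\mu_i$, so $0\le e_{b,i}\le1$.

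Write $\nu=\nu_{b,i}$. Both upper bounds are trivial if $\nu\le\beta$. Otherwise the arm has been observed, and $z^2\le4\iota/\nu$. For $q=2$, we get $e_{b,i}\le2z\le4\sqrt{\iota/\nu}$. For $q=1$, we get
$$e_{b,i}\le4z\sqrt{\mu_i}+4z^2\le8\sqrt{\iota\mu_i/\nu}+16\iota/\nu\le9\sqrt{\iota/\nu}.$$
These inequalities imply (2) and (3). ∎

We work on this event from now on. Its complement contributes at most $m$ to the regret.

Let $g_t=\sum_{i\in a_t}\Lambda/\bar n_{t,i}$. For a round $t$ in batch $b$, the choice of $a_t$ gives
$$\mu(a_t)\le u_b(a_t)\le g_t+\min_a c_t(a).\tag{4}$$
An arm is played at most $2^j$ times while its rounded count is $2^j$, and $j$ takes at most $\ell$ values. Therefore
$$\sum_tg_t\le\Lambda d\ell .\tag{5}$$
For the same reason, $c_t$ changes at most $d\ell$ times apart from the starts of batches. This proves the bound on solver calls.

### A.2 Proof of Theorems 1 and 2

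**The schedule.** From (1), we have $T_{b+1}\ge\sqrt{HT_b}$, so $H/T_b\le H^{2^{1-b}}$. Thus $H/T_M\le4$ and $T_{M+1}=H$. The lengths increase at most $M$ times, and the number of batches, including the warm-up, is at most $1+M+\lceil B/2\rceil\le B$. Even after cutting off the last batch,
$$T_{b+1}^2/T_b\le4H\le12T/B.\tag{6}$$

**One arm of $a^*$.** Fix $i\in a^*$ and drop it from the subscripts. For every round $t$ in batch $b$,
$$c_t-\mu\le e_b-\min\{u_b,\Lambda/\nu_{b+1}\}.$$
Sum over the rounds after the warm-up, shift the index, and use $T_1e_1\le1$. This gives
$$\sum_t(c_t-\mu)\le1+\sum_bZ_b,\qquad Z_b=T_{b+1}e_{b+1}-T_b\min\{u_b,\Lambda/\nu_{b+1}\},$$
where $b$ ranges over all batches but the last. There are three cases.

*(i) The minimum is $\Lambda/\nu_{b+1}$.* By (2) and the inequality $Ax-Dx^2\le A^2/(4D)$,
$$Z_b\le\frac{\beta T_{b+1}^2}{4\Lambda T_b}\le\frac{3\beta T}{\Lambda B}.$$

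*(ii) The minimum is $u_b$, and $T_{b+1}\le T_b$.* Then $Z_b\le0$, since $e_{b+1}\le u_{b+1}\le u_b$.

*(iii) The minimum is $u_b$, and $T_{b+1}>T_b$.* This happens at most $M$ times. For $q=2$, (2) gives $Z_b\le T_{b+1}\sqrt{\beta/\nu_1}$. For $q=1$, (3) and $u_b\ge\mu$ give
$$Z_b\le T_{b+1}\sqrt{\frac{\beta\mu}{\nu_1}}-T_b\mu+\frac{\beta T_{b+1}}{\nu_1}\le\frac{2\beta T_{b+1}^2}{T_b\nu_1}.$$
By (6), for both noise types we have $Z_b\le24\beta(T/B)\nu_1^{-1/q}$.

Now sum over $i\in a^*$, apply (4) and (5), and charge $m$ for each warm-up round:
$$\mathcal R(T)\le2m+\Lambda d\ell+\frac{3\beta mT}{\Lambda}+mN+\frac{24\beta MT}{B}\,\mathbb E\sum_{i\in a^*}\nu_{1,i}^{-1/q}.\tag{7}$$
The first three terms are $O(\sqrt{mdT}\log T)$.

**Theorem 1.** Without clipping, the minimum in $Z_b$ is replaced by $\Lambda/\nu_{b+1}$. Only case (i) occurs, so the last term of (7) is absent. Take $N=0$ and $B=2M+2$.

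For rewards, let $l_{b,i}$ be the running maximum of $0$ and the lower bounds $\hat\mu_i-z$. Then $e_{b,i}=\mu_i-l_{b,i}$ satisfies (2). Play an $\alpha$-approximate maximizer for the nonnegative weights $l_{b,i}+\Lambda/\bar n_{t,i}$. If $a^*$ is the best action, then
$$\alpha\mu(a^*)-\mu(a_t)\le g_t+\alpha\sum_{i\in a^*}\big(e_{b,i}-\Lambda/\bar n_{t,i}\big),$$
and the same summation applies.

**Theorem 2.** If $\kappa\ge X$, take $N=0$. The last term of (7) is then at most $24\beta MX=24\beta M\Psi$.

If $\kappa<X$, we use a distribution over actions or probes that observes each arm $i$ with some probability $p_i$, where
$$\sum_{i\in a}1/p_i\le2\kappa\qquad\text{for every minimal action }a.\tag{8}$$

With probes, a uniformly random probe satisfies (8).

With preprocessing, discard the arms that lie in no action. Let $p$ maximize $\sum_i\ln p_i$ over the convex hull of the indicator vectors of actions. First-order optimality gives $\sum_{i\in a}1/p_i\le d$ for every action $a$. By Carathéodory's theorem, $p$ is a mixture of at most $d+1$ actions. Rounding the mixture weights up to multiples of $1/(d+1)$ and renormalizing loses at most a factor of two. So a list of at most $2d+2$ actions suffices as the preprocessing string.

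The warm-up consists of $N=\lfloor\Psi/m\rfloor\le T/B$ independent draws from this distribution. Since $\mathbb E[1/(1+\mathrm{Bin}(N,p_i))]\le1/((N+1)p_i)$, we have
$$\mathbb E\sum_{i\in a^*}\frac1{\nu_{1,i}}\le\frac{4\kappa}{N+1}\le\frac{4m\kappa}\Psi.$$
By concavity, $\mathbb E\sum_{i\in a^*}\nu_{1,i}^{-1/q}\le m(4\kappa/\Psi)^{1/q}$. Finally, $mN\le\Psi$ and $X(\kappa/\Psi)^{1/q}=\Psi$. The last two terms of (7) are therefore $O(\beta M\Psi)$. ∎

### A.3 Proof of Theorem 3

Use no warm-up. For $j=0,1,\dots$, let group $j$ consist of $2m\ell$ batches of length $2^j$. At most $\ell$ groups cover the horizon.

For a round $t$ in batch $b$, define $G_t=\min_au_b(a)-\mu(a^*)$. This sequence is nonnegative and nonincreasing. From (4) and $c_t\le u_b$,
$$\mu(a_t)-\mu(a^*)\le g_t+G_t,\qquad G_t\le g_t+c_t(a^*)-\mu(a^*).\tag{9}$$

Call a batch *quiet* if $\bar n_{t,i}$ is constant over its rounds for every $i\in a^*$. At most $m\ell$ batches are not quiet. In a quiet batch, (2) gives, for each $i\in a^*$,
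$$c_{t,i}-\mu_i\le\Big(\sqrt{\beta/\nu_{b,i}}-\Lambda/\nu_{b,i}\Big)_+\le\frac\beta{4\Lambda}.$$
Hence $G_t\le h_t:=g_t+m\beta/(4\Lambda)$ in every round of a quiet batch.

All batches of group 0 are quiet, since they have one round. If group $j+1$ is reached, then group $j$ contains at least $m\ell2^j$ rounds in quiet batches, and group $j+1$ has at most $4m\ell2^j$ rounds. Since $G_t$ is nonincreasing,
$$\sum_{t\in\text{group }j+1}G_t\le4\sum_{t\in\text{group }j}h_t.$$
Thus $\sum_tG_t\le5\sum_th_t$. By (5) and (9),
$$\mathcal R(T)\le m+6\Lambda d\ell+\frac{5\beta mT}{4\Lambda}=O(\sqrt{mdT}\log T).\qquad∎$$

### A.4 Proof of Theorem 4

We construct a random instance and bound the average regret from below.

**Hard locks.** Let $c_1$ be a constant large enough for the simulation in Lemma 9, and take $c_0$ sufficiently large in terms of $c_1$.

**Lemma 8.** *There is a nonempty set $\mathcal H$ of locks of size $s$ such that every circuit of size $(\tau dT)^{c_1}$ opens at most a $1/(32d)$ fraction of $\mathcal H$.*

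*Proof.* Suppose not. Start with all locks, of which there are fewer than $2^{s+1}$. Repeatedly choose a circuit that opens more than a $1/(32d)$ fraction of the remaining locks, and remove the locks it opens. After at most $32d(s+1)$ steps, none remain. Run all the chosen circuits and output the first valid opening. Since $s\le d$, this is a circuit of size at most $(\tau dT)^{c_0}$ that opens every lock, a contradiction. ∎

For each lock, fix a minimal action containing its door, and call it the *key*. In routing, every simple source-to-sink path is minimal.

**The network.** Set
$$K=8B,\qquad S=\Big\lfloor\frac m{2sK}\Big\rfloor,\qquad P=\Big\lfloor\frac dm\Big\rfloor,\qquad\Delta=\frac\Psi{2X}\le\frac12.$$
A *chain* consists of $K$ locks, each attached at the door of the previous one. A *stage* is the parallel composition of $P$ chains and a single *bypass* arm. The network is the series composition of $S$ stages. All locks are drawn independently and uniformly from $\mathcal H$.

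In the preprocessing model only, replace each lock by the complete directed graph on its vertices, and call the added edges *phantom*. The network is then fixed, and so is the preprocessing string. An opening of a lock is still required to use only its original edges.

Each lock has at most $s$ arms. So an action has at most $SKs\le m$ arms, and the network has at most $S(PKs+1)\le d$ arms. Moreover,
$$S\ge\max\Big\{1,\frac m{32sB}\Big\},\qquad SPK\ge\frac d{8s}.\tag{10}$$

**The means.** In each chain, mark one lock uniformly at random. In each stage, with probability $1/2$, declare one uniformly chosen chain *clean*. Otherwise the stage has no clean chain. All these choices are independent. A lock is *spoiled* if it is marked and its chain is not clean.

The key arms of unspoiled locks have mean 0. Phantom arms have mean 1. All other arms have mean $\Delta$. Outcomes are independent, with values in $\{0,1\}$ if $q=1$ and in $\{-1,1\}$ if $q=2$.

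The regret of an action is the sum of its regrets in the stages, each of which is nonnegative. Because of the bypass, the optimal loss in a stage is at most $\Delta$. Because keys are minimal, a route through a stage has loss below $\Delta$ only if it consists of all $K$ keys of a clean chain.

**Coupling the outcomes.** Let $V=\lfloor(32s\Delta)^{-q}\rfloor$. Consider $V$ outcomes of mean 0 and $V$ outcomes of mean $\Delta$. Their total variation distance is at most $\Delta V^{1/q}\le1/(32s)$. This follows from a union bound when $q=1$ and from Pinsker's inequality when $q=2$.

For each lock position and each of its $s$ possible arms, draw two lists of $T$ outcomes, one with mean 0 and one with mean $\Delta$. Couple them so that their first $V$ entries agree except with probability at most $1/(32s)$. These pairs of lists are independent of each other and of all earlier choices. A lock is *leaky* if any of its $s$ pairs disagrees in the first $V$ entries. This has probability at most $1/32$.

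A *visit* to a lock is a round in which at least one of its arms is observed. At the $j$th visit, each of its arms shows the $j$th entry of the list that matches its mean, and phantom arms show 1. Every visit uses fresh entries, so the feedback has the correct law.

We use the following terms for a given batch.

- A lock is *exposed* if it is leaky or was visited more than $V$ times in earlier batches.
- The *front* of a chain is its first unexposed lock, if there is one.
- A *side visit* is a visit to an unexposed lock other than a front.
- A *break* occurs if the part of a played action inside some unexposed lock opens that lock.

When a batch is planned, the past feedback from an unexposed lock depends neither on its key nor on whether it is spoiled.

**Lemma 9.** *The probability that a break ever occurs is at most $1/32$.*

*Proof.* Fix a lock position. Condition on all randomness except the lock $x\in\mathcal H$ at that position, including the learner's random bits. If the position is leaky, no break occurs there.

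Otherwise, consider the following circuit with input $x$. It builds the network and simulates every batch in which this position is unexposed. It outputs the first opening of $x$ that appears in a played action.

The other locks, their outcomes, the bypass outcomes and any preprocessing string are hardwired. The feedback needed from $x$ consists of common list entries, which are hardwired, and the outcomes of phantom arms, which are determined by $x$. The key of $x$ is never needed. The circuit therefore has size at most $(\tau dT)^{c_1}$.

This circuit opens $x$ whenever a break occurs at the position. Under the conditioning, $x$ is still uniform on $\mathcal H$, so Lemma 8 bounds this probability by $1/(32d)$. There are at most $d$ positions. ∎

**Lemma 10.** *Suppose that no break occurs. Without help, there are no side visits. In the other two models, the regret is at least $\kappa/(2d)$ times the number of side visits.*

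*Proof.* Within a stage, an action uses either the bypass or an initial segment of one chain. Suppose it visits $r\ge1$ unexposed locks of that chain. The first is the front, so it makes $r-1$ side visits. It also passes through the doors of at least $r-1$ unexposed locks.

If there are no phantom arms, passing through such a door is a break. Hence $r=1$, and only probes can make side visits. A probe makes at most one, and its regret is at least $m-S\Delta\ge m/2=\kappa/(2d)$.

In the preprocessing model, the action must use a phantom arm in each of those $r-1$ locks. For $r\ge2$, its regret in the stage is at least $r-1-\Delta\ge(r-1)/2$. In this model $\kappa/(2d)=1/2$. ∎

Call a chain *read* if all its locks are exposed in some batch. Call it *expensive* if at least $K/4$ of its locks receive more than $V$ side visits each. Let $\rho$ be the average, over all $SP$ chains, of the probability that the chain is read given that it is clean.

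**Lemma 11.** *The expected number of expensive chains is at least $SP(\rho-1/4)/4$.*

*Proof.* Fix a chain. Condition on everything except its mark and the choice of clean chain in its stage. Let run 0 be the execution in which this chain is clean, which does not depend on the mark. For $k\in[K]$, let run $k$ be the execution in which the stage has no clean chain and the mark is at lock $k$.

Runs 0 and $k$ differ only in whether lock $k$ is spoiled. By induction over batches, they make the same plan in every batch in which lock $k$ is unexposed.

Suppose the chain is read in run 0 and has at most $K/8$ leaky locks. Order its locks by the batch in which they are first exposed in run 0, breaking ties arbitrarily. If $k$ is in the second half of this order, then at least $K/2$ locks of the chain also become exposed in run $k$. At most $K/8$ of them are leaky, and at most $B=K/8$ are ever the front. Each remaining one received more than $V$ side visits. So the chain is expensive in run $k$, for at least half of the values of $k$.

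By Markov's inequality, more than $K/8$ locks of the chain are leaky with probability at most $1/4$. Therefore
$$\Pr(\text{expensive}\mid\text{stage has no clean chain})\ge\tfrac12\Big(\Pr(\text{read}\mid\text{chain is clean})-\tfrac14\Big).$$
The conditioning event on the left has probability $1/2$. Summing over chains proves the lemma. ∎

**Completing the proof.** We distinguish two cases.

*Case 1: $\rho\le1/2$.* Let $Y$ be the number of stages that have a clean chain which is not read. Then $\mathbb EY=S(1-\rho)/2\ge S/4$.

If no break occurs, every played action has regret at least $\Delta$ in each of these stages. Every probe has regret at least $m/2\ge Y\Delta$. Since $Y\le S$, Lemma 9 and (10) give
$$\mathcal R(T)\ge\Delta T\Big(\frac S4-\frac S{32}\Big)\ge\frac{S\Delta T}8\ge\frac\Psi{512s}.$$
Without help, $\Delta=1/2$, so $S\Delta T/8\ge T/16$.

*Case 2: $\rho>1/2$.* By Lemmas 9 and 11, the expected number of expensive chains, counted only when no break occurs, is at least $SP/16-SP/32=SP/32$. Without help, this contradicts Lemma 10. In the other models, Lemma 10 and (10) give
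$$\mathcal R(T)\ge\frac\kappa{2d}\cdot\frac{SP}{32}\cdot\frac K4\,(V+1)\ge\frac{\kappa\,(32s\Delta)^{-q}}{2048s}\ge\frac{\kappa\Delta^{-q}}{2^{21}s^3}.$$
Finally, $\kappa\Delta^{-q}\ge\kappa(X/\Psi)^q\ge\Psi$, because $\Psi^{q+1}\le\kappa X^q$.

In both cases the bound holds on average over the random instance, so it holds for some instance. ∎

### A.5 Proof of Corollary 5 and Theorem 6

**Corollary 5, part 1.** For $T\le d^k$, the quantity $(\tau dT)^{c_0}$ is bounded by a fixed polynomial in $d$. Put $d=\lceil(16s)^{1/\varepsilon}\rceil$, so that it is bounded by a fixed polynomial in $s$. The function $C(s)$ exceeds this polynomial for infinitely many $s$. If $B\le m/d^\varepsilon$, then $16sB\le m$, and Theorem 4 applies.

**Part 2.** The reduction of [5] gives $C(s)\ge2^{s^{\Omega(1)}}$. So Theorem 4 applies with $s=\operatorname{polylog}T$ and gives the lower bound $\tilde\Omega(\Psi)$.

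Kveton et al. [3] prove the lower bound $\Omega(\min\{mT,\sqrt{mdT}\})$ for all learners. Their instance consists of at least two disjoint paths of equal length, where the edges of a path share one Bernoulli outcome. This is a routing instance, and adjusting the path length to fit $m$ and $d$ changes only constants. Preprocessing does not affect a statistical lower bound. Probes do not affect it either, since playing the path through an edge gives the same information at no greater loss. Theorem 2 gives the matching upper bound.

**Part 3.** If $\mathsf{NP}\subseteq\mathsf{P/poly}$, binary search and self-reduction give a polynomial-size signed solver. Apply Theorem 1.

**Theorem 6, part 1.** Run the opening circuit on $(\mathcal A,i)$ for each arm $i$, and keep the outputs that are valid actions. These at most $d$ actions cover every arm that lies in a minimal action. The uniform distribution on them satisfies (8) with $\kappa=md$. The proof of Theorem 2, with $q=1$ and $B=2M+2$, now gives regret $\tilde O(m\sqrt{dT})$.

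**Part 2.** Without help, Appendix A.4 uses only the following facts:

- locks have at most $s$ arms and at most $s$ description bits;
- actions are nonempty, and keys are minimal;
- openings can be checked in polynomial time;
- the composed instance can be built in polynomial time.

They hold for the locks of size at most $s$ in any composable class. So Theorem 4 without help holds for the class, with $C(s)$ defined from those locks. By assumption, this function is not polynomially bounded. The proof of Corollary 5, part 1, with $m=d$, completes the argument. ∎
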